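# A Staircase of Minimax Rates for Sparse Autoregressions with Few Weak Short Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $s$-sparse parameter vector of a stationary autoregressive process of order $p$ from $n+p$ consecutive samples. The innovations are sub-Gaussian with known variance, and the parameters have $\ell_1$ norm bounded away from one. Kazemipour et al. obtained the minimax squared error $s\log p/n$ for $n\gtrsim s\sqrt{p\log p}$ and left the relaxation of this condition open. We show that $\sqrt{p\log p}$ is the first of infinitely many thresholds $n_r=p^{1/(2r)}(\log p)^{1-1/(2r)}$. Fix $r\ge2$ and $s\ge3^r$, and let $p\to\infty$ with $sn_r\le n\ll n_{r-1}$. Over the vectors with at most $s^{1/r}$ weak short lags (early lags with nonzero coefficients below $\log p/\sqrt n$), the minimax squared error is then $s^{1/r}\log p/n$, up to constants independent of $s$. The lower bound needs neither this restriction nor fixed $s$. In the same regime, the worst-case squared error of the LASSO is at least of order $s\log p/n$, however it is tuned.

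## I. Introduction

Autoregressive (AR) models of high order describe series whose dynamics act at a few distant lags, such as echoes in a channel or weekly cycles in traffic. A record of $n+p$ samples from an AR($p$) process yields $n$ regression equations. In the compressive regime $n\ll p$, most of the record therefore enters a least squares (LS) fit only through the covariates.

Kazemipour, Miran, Pal, Babadi and Wu [1] showed that the $\ell_1$-regularized LS estimator, or LASSO, has squared error $\mathcal O(s\log p/n)$ for $s$-sparse parameters once $n\gtrsim s\sqrt{p\log p}$. They gave a matching minimax bound under this condition and a further bound on $s$, and proposed relaxing the condition as future work. Guarantees for sparse vector autoregressions under various assumptions appear in [2]–[5], and random Toeplitz designs are restricted isometries with $s\,\mathrm{polylog}(p)$ rows [6]. This literature lowers the sampling requirement, but its squared-error bounds remain at least linear in $s$. For ordinary sparse regression, linear dependence is unavoidable [7].

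A stationary autoregression differs from a regression in that the law of the covariates depends on the unknown parameters. The divergence computation in [1] conditions on the first $p$ samples, so it does not see this dependence. Those samples measure very accurately the *magnitude* response of the filter formed by the longest lags. What remains is a sparse phase retrieval problem (see [8], [9] for related problems). Its difficulty is governed by how many sparse filters have almost the same magnitude response. We use this observation to obtain three results.

First, we prove that every estimator has worst-case squared error at least of order $s^{1/r}\log p/n$ when $s\ge 3^r$, $sn_r\le n\le p/4$ and $p$ is large, where

$$n_r:=p^{1/(2r)}(\log p)^{1-1/(2r)}.$$

The hard instances are built from the maximally flat polynomials of Butterworth [10].

Second, for fixed $s$ and $\log p\ll n\ll n_{r-1}$, we construct an estimator with squared error of order at most $(s^{1/r}+s_0)\log p/n$. Here $s_0$ counts the weak short lags, defined in Section II. The two bounds match on the vectors with $s_0\le s^{1/r}$. To our knowledge, sublinear dependence on $s$ has not been obtained before in this problem.

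Third, for fixed $s$ and $\log p\ll n\le n_1$, we show that no tuning of the LASSO improves on $s\log p/n$ in the worst case, even when $s_0=0$.

The main step is algebraic. If a perturbation of a constant by $s$ exponentials of size $\epsilon$ has constant modulus up to $o(\epsilon^{2r-2})$, then its leading frequencies span only $\mathcal O(s^{1/r})$ dimensions. The closest result we know is Sanyal's bound $\mathcal O(\sqrt s\log s)$ on the Fourier dimension of a Boolean function with $s$ Fourier coefficients [11]. Our proof combines the partial derivative method of Nisan and Wigderson [12] with a theorem of Kronecker [13]. We then count supports by their Freiman dimension, as in [14].

Section II formulates the problem, Section III states the results, and Section IV constructs the hard instances. Section V concludes, and the appendices contain the proofs.

## II. Notations and Problem Formulation

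Fix $\eta\in(0,1)$ and $\kappa\ge1$. As in [1], the parameter class is

$$\mathcal H:=\{\theta\in\mathbb R^p:\ \|\theta\|_0\le s,\ \|\theta\|_1\le1-\eta\}.$$

We observe $N=n+p$ samples $x_{-p+1},\dots,x_n$ of the stationary solution of

$$x_t=\sum_{\ell=1}^p\theta_\ell x_{t-\ell}+w_t.$$

The innovations are i.i.d., with mean zero, variance one, and $\mathbb Ee^{\lambda w_t}\le e^{\kappa^2\lambda^2/2}$ for all real $\lambda$. Write $v_h(\theta)=\mathbb E[x_tx_{t+h}]$. The power spectral density lies in $[1/4,\eta^{-2}]$, and hence so do the eigenvalues of every covariance matrix of the process.

Let $\mathbf X=(x_{t-\ell})_{1\le t\le n,\,1\le\ell\le p}$, and put

$$\mathfrak L(\theta'):=\frac1n\|\mathbf x_1^n-\mathbf X\theta'\|_2^2,\qquad \widehat{\mathbf R}:=\frac{\mathbf X^T\mathbf X}n,\qquad \mathbf R:=\mathbb E\widehat{\mathbf R},\qquad \xi:=\frac{\mathbf X^T\mathbf w_1^n}n.$$

We set $\epsilon:=\sqrt{(\log p)/n}$ and $n_0:=p$.

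Fix any $\delta\in(0,1/2)$, however small. We call $\ell$ a *weak short lag* of $\theta$ if

$$\ell\le\delta p\qquad\text{and}\qquad0<|\theta_\ell|<\frac{\log p}{\sqrt n}.$$

Let $s_0(\theta)$ be the number of such lags, and let $\mathcal H(j):=\{\theta\in\mathcal H:s_0(\theta)\le j\}$. Thus $\mathcal H(s)=\mathcal H$, and no minimum size is imposed at lags beyond $\delta p$. The minimax risk is

$$\mathcal R^2(j):=\inf_{\widehat\theta}\ \sup\ \mathbb E\|\widehat\theta-\theta\|_2^2,$$

where the supremum is over $\theta\in\mathcal H(j)$ and the admissible innovation laws.

Constants $c,C>0$ depend only on $r,\eta,\kappa$, and *never on $s$*. The symbols $O(\cdot)$ and $o(\cdot)$ and the phrase "for large $p$" are uniform over $\mathcal H$. They may depend on all fixed quantities, including $s$, $\delta$ and the sequence $n=n(p)$.

## III. Theoretical Results

### A. Covariance-constrained least squares estimation

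Let $\widehat v_h=(N-h)^{-1}\sum_{t=-p+1}^{n-h}x_tx_{t+h}$. The parameters that are consistent with these sample autocovariances form the set

$$\widehat{\mathcal C}:=\Big\{\theta'\in\mathcal H:\ |v_h(\theta')-\widehat v_h|\le C_0\sqrt{\tfrac{\log p}{N-h}}\ \text{ for }0\le h\le p\Big\}.$$

Our estimator is

$$\widehat\theta_{\sf c}\in\arg\min_{\theta'\in\widehat{\mathcal C}}\ \mathfrak L(\theta')+C_1\epsilon^2s_0(\theta'),\tag{1}$$

with $\widehat\theta_{\sf c}=0$ if $\widehat{\mathcal C}$ is empty. The constants $C_0,C_1$ depend only on $\eta$ and $\kappa$, so the estimator does not depend on $r$. We compare it with the LASSO of [1]:

$$\widehat\theta_{\ell_1}\in\arg\min_{\|\theta'\|_1\le1-\eta}\ \mathfrak L(\theta')+\gamma_n\|\theta'\|_1.\tag{2}$$

### B. Estimation performance guarantees

**Theorem 1.** *Fix $r,s\ge1$. Let $p\to\infty$ with $n/\log p\to\infty$ and $n=o(n_{r-1})$. For large $p$ and every $\theta\in\mathcal H$,*

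$$\mathbb E\|\widehat\theta_{\sf c}-\theta\|_2^2\le C\big(s^{1/r}+s_0(\theta)\big)\frac{\log p}n.$$

**Proposition 1.** *Fix $s\ge1$ and let the innovations be Gaussian. Let $p\to\infty$ with $n/\log p\to\infty$ and $n\le n_1$. There are $\theta=\theta(p)\in\mathcal H(0)$ such that, with probability tending to one, every solution of (2) for every $\gamma_n\ge0$ satisfies*

$$\|\widehat\theta_{\ell_1}-\theta\|_2^2\ge\frac{\eta^4}{400}\,\frac{s\log p}n.$$

***Remark 1.*** Theorem 1 is information-theoretic, since (1) searches over supports. Its proof uses compactness and gives no explicit bound on how large $p$ must be in terms of $s$.

### C. Minimax optimality

**Theorem 2.** *For every $r\ge1$ there is $p_0(r)$ with the following property. If $p\ge p_0(r)$, $s\ge3^r$ and $sn_r\le n\le p/4$, then*

$$\mathcal R^2(s)\ge\mathcal R^2(0)\ge c\,s^{1/r}\frac{\log p}n.$$

*The bound already holds for Gaussian innovations.*

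Theorems 1 and 2 together determine the rate.

**Corollary 1.** *Fix $r\ge1$, $s\ge3^r$ and $0\le j\le s^{1/r}$. Let $p\to\infty$ with $n\ge sn_r$ and $n=o(n_{r-1})$. For large $p$,*

$$c\,s^{1/r}\frac{\log p}n\le\mathcal R^2(j)\le C\,s^{1/r}\frac{\log p}n.$$

***Remark 2.*** For $n=\lfloor p^a\rfloor$, the first steps in Corollary 1 are as follows.

| Range of $a$ | $(1/2,1)$ | $(1/4,1/2)$ | $(1/6,1/4)$ | $(1/8,1/6)$ |
|---|---|---|---|---|
| Order of $n\mathcal R^2(0)/\log p$ | $s$ | $s^{1/2}$ | $s^{1/3}$ | $s^{1/4}$ |

Each transition is located up to a factor independent of $p$, including its power of $\log p$. The first step recovers the rate and the sampling condition of [1]. On every later step, the LASSO misses the minimax risk by a factor of order at least $s^{1-1/r}$.

***Remark 3.*** We do not know whether the term $s_0(\theta)$ can be removed from Theorem 1. The initial samples measure a difference of two squared magnitude responses, one from the shortest lags and one from the longest. Our argument handles the second once the lags in the first are specified, at a cost of $\log p$ for each weak one. For $r\ge2$, the minimax risk over all of $\mathcal H$ is therefore only shown to lie between the orders $s^{1/r}\log p/n$ and $s\log p/n$.

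## IV. Least Favorable Models

Identify $\theta$ with the polynomial $\sum_\ell\theta_\ell z^\ell$. We need many sparse polynomials that are far apart but have almost the same modulus on the unit circle.

Let $B(u)=\prod_\zeta(1-u/\zeta)$, where $\zeta$ runs over the $r$ roots of $1+(-u^2)^r$ with negative real part. This is the Butterworth polynomial [10]. It has real coefficients, $B(0)=1$, $B'(0)>0$, and

$$|B(\mathrm iu)|^2=1+u^{2r}\qquad(u\in\mathbb R).$$

Under the hypotheses of Theorem 2, put

$$k=\Big\lfloor\frac{s^{1/r}-1}2\Big\rfloor\ge\frac{s^{1/r}}5,\qquad q=\Big\lfloor\frac n{2rk}\Big\rfloor,\qquad\beta=\frac{1-\eta}2.$$

For $\nu=(\nu_1,\dots,\nu_k)$ with integer entries $(j-1)q<\nu_j\le jq$, and for $\alpha>0$, define

$$\phi_\nu(z)=\sum_{j=1}^k(z^{\nu_j}-z^{-\nu_j}),\qquad\theta^\nu(z)=\beta z^{p-rkq}B\big(\alpha\phi_\nu(z)\big).\tag{3}$$

This polynomial has at most $(2k+1)^r\le s$ terms, all at lags in $[p-n,p]$. Since $\phi_\nu$ is purely imaginary on the unit circle,

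$$|\theta^\nu(z)|^2=\beta^2\big(1+|\alpha\phi_\nu(z)|^{2r}\big)\qquad(|z|=1).\tag{4}$$

The $k$ free lags thus affect the parameters at order $\alpha$, but the magnitude response only at order $\alpha^{2r}$. For example, $r=2$ gives $B(\alpha\phi)=1+\sqrt2\alpha\phi+\alpha^2\phi^2$, where about $2k^2$ additional terms conceal the $k$ free lags.

With $\alpha\asymp\epsilon$, the change in magnitude response falls below the resolution $\sqrt{(\log p)/p}$ of the initial samples when $n\gtrsim n_r$. Lemma 3 below shows that order $k^r$ terms are necessary for concealment beyond order $\alpha^{2r-2}$.

## V. Conclusions

For fixed sparsity and few weak short lags, the minimax risk of stationary AR estimation changes at each of the sample sizes $n_1,n_2,\dots$, for as many steps as the sparsity allows. On the $r$th step it is the cost of locating about $s^{1/r}$ lags, whereas the LASSO pays for all $s$. Three questions remain open: removing the restriction on weak short lags, extending the upper bound to an explicit range of growing $s$, and attaining it efficiently.

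## Appendix A. Proof of Theorem 1

### A. The precision matrix of the record

Let $\Sigma_\theta$ be the covariance matrix of the $N$ samples, with rows and columns indexed by $0,\dots,N-1$. Put $K_\theta=\Sigma_\theta^{-1}$ and $D(\theta,\theta')=\|K_\theta-K_{\theta'}\|_F$.

Set $a_0=1$, $a_m=-\theta_m$ for $1\le m\le p$, and $a_m=0$ otherwise. The Gohberg–Semencul formula [15] states that, for $0\le t\le t+h<N$,

$$K_\theta(t,t+h)=\sum_{m\le t}a_ma_{m+h}-\sum_{m+h\ge N-t}a_ma_{m+h}.\tag{5}$$

In particular, the $h$th diagonal vanishes unless $h$ is a difference of two elements of $\{0\}\cup\operatorname{supp}\theta$.

Call $\theta'\in\mathcal H$ a *neighbor* of $\theta\in\mathcal H$ if

$$|v_h(\theta')-v_h(\theta)|\le2C_0\sqrt{\frac{\log p}{N-h}}\qquad(0\le h\le p).$$

Any two elements of $\widehat{\mathcal C}$ are neighbors.

**Lemma 1.** *Let $P_\theta=\mathcal N(0,\Sigma_\theta)$. For $\theta,\theta'\in\mathcal H$,*

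$$\frac n8\|\theta-\theta'\|_2^2\le\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac{D(\theta,\theta')^2}{2\eta^4}.\tag{6}$$

*For fixed $s$, neighbors satisfy $D(\theta,\theta')=O(\sqrt{\log p})$ and $\|\theta-\theta'\|_2=O(\epsilon)$.*

*Proof.* By the chain rule, the divergence is at least its conditional part given the first $p$ samples. That part equals $\frac n2(\theta-\theta')^T\mathbf R(\theta-\theta')$, which gives the first inequality.

Let $\Delta=K_{\theta'}-K_\theta$. Twice the sum of the two divergences between $P_\theta$ and $P_{\theta'}$ equals

$$\operatorname{tr}[\Delta(\Sigma_\theta-\Sigma_{\theta'})]=\|\Sigma_\theta^{1/2}\Delta\Sigma_{\theta'}^{1/2}\|_F^2\in\Big[\frac{D^2}{16},\frac{D^2}{\eta^4}\Big].\tag{7}$$

This gives the second inequality.

By (5), $\Delta$ is supported on at most $(2s+1)^2$ diagonals, all with $|h|\le p$. For neighbors, each such diagonal of $\Sigma_\theta-\Sigma_{\theta'}$ has Euclidean norm at most $2C_0\sqrt{\log p}$. Cauchy–Schwarz in (7) gives $D\le32C_0(2s+1)\sqrt{\log p}$. Now apply (6). ∎

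### B. Exponential sums of nearly constant modulus

The next lemma is a case of Kronecker's theorem on the coefficients of a product [13]. We include the proof in order to track the weights.

**Lemma 2.** *Let $d\ge1$ and $M=\binom{2d}d$. For indeterminates $G_0,\dots,G_d,H_0,\dots,H_d$, put $F_j=\sum_{a+b=j}G_aH_b$ and $Z=G_1H_1$. Then*

$$Z^M+\sum_{i=1}^MP_i(F_0,\dots,F_{2d})Z^{M-i}=0,$$

*where the polynomial $P_i$ is homogeneous of weight $2i$ when $F_j$ is given weight $j$.*

*Proof.* It suffices to consider complex values with $F_0\ne0$. Factor $\sum_jF_ju^j=F_0\prod_{l=1}^{2d}(1+\lambda_lu)$. Then $Z$ is one of the $M$ numbers

$$Z_I=F_0\Big(\sum_{l\in I}\lambda_l\Big)\Big(\sum_{l\notin I}\lambda_l\Big),\qquad|I|=d.$$

The coefficient of $Z^{M-i}$ in $\prod_I(Z-Z_I)$ is $F_0^i$ times a symmetric polynomial in the $\lambda_l$. This polynomial is homogeneous of degree $2i$ and has degree at most $i$ in each variable. It therefore has weight $2i$ and total degree at most $i$ in the elementary symmetric functions $F_j/F_0$. The factor $F_0^i$ clears the denominators. ∎

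**Lemma 3.** *Fix $d\ge1$ and a set $\mathcal M$ of at most $s$ nonzero integer vectors. Along a sequence $\epsilon\to0$, let*

$$g(y)=g_\circ+\epsilon\sum_{\mathbf m\in\mathcal M}b_{\mathbf m}e^{\mathrm i\mathbf m\cdot y},$$

*where the complex constant $g_\circ$ stays bounded and $b_{\mathbf m}\to b^\star_{\mathbf m}$. Suppose that every nonconstant Fourier coefficient of $|g|^2$ is $o(\epsilon^{2d})$. Then*

$$k:=\dim\operatorname{span}\{\mathbf m:b^\star_{\mathbf m}\ne0\}\le C(d)\,s^{1/(d+1)},$$

*where $C(d)\ge1$ depends only on $d$.*

*Proof.* We may assume $k\ge1$. Constants in this proof depend only on $d$.

*Step 1: a nonsingular Hessian.* Choose $k$ coordinates onto which the span projects isomorphically, and write $\mathbf m'$ for the projection of $\mathbf m$. In these coordinates, the Hessian of $\sum b^\star_{\mathbf m}e^{\mathrm i\mathbf m\cdot y}$ is

$$Q(y)=-\sum_{\mathbf m}b^\star_{\mathbf m}e^{\mathrm i\mathbf m\cdot y}\,\mathbf m'\mathbf m'^T.$$

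By Cauchy–Binet, $\det Q(y)$ is a sum over the bases $\mathcal B$ of the span that are contained in $\{\mathbf m:b^\star_{\mathbf m}\ne0\}$. Each basis contributes a nonzero multiple of the exponential with frequency $\sum_{\mathbf m\in\mathcal B}\mathbf m$.

Weight the vectors by a linear functional that takes distinct values on $\mathcal M$. By basis exchange, the basis of maximum total weight is unique, so its exponential is not cancelled. Hence $\det Q(y)\not\equiv0$.

Translate so that $Q:=Q(0)$ is invertible, and set the other coordinates to zero. Now $g$ is a function on $\mathbb R^k$, and every derivative of $|g|^2$ of positive order is $o(\epsilon^{2d})$ at the origin.

*Step 2: discarding terms of low rank.* The *rank* of a polynomial in $(y,z)\in\mathbb R^k\times\mathbb R^k$ is the rank of its coefficient matrix, with rows indexed by monomials in $y$ and columns by monomials in $z$. Rank is subadditive and submultiplicative, and upper bounds on it pass to limits. A form of bidegree $(a,b)$ has rank at most $k^{\min(a,b)}$.

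Put $\tau=1/k+s/k^{d+1}$. Call a form of bidegree $(j,j)$, with $j$ bounded in terms of $d$, *thin* if its rank is at most $C\tau k^j$. Sums of boundedly many thin forms are thin. So is the product of a thin form with any form of bidegree $(j',j')$.

Let $g_{a,b}$ be the part of bidegree $(a,b)$ in the Taylor series of $g(y+z)$. Each exponential factors, so $g_{a,b}$ has rank at most $s$ when $(a,b)\ne(0,0)$. With bars denoting conjugation of coefficients, define

$$G_j=\epsilon^{-j}g_{j,j},\qquad E_j=\epsilon^{-j}\sum_{0\le a,b\le j}g_{a,b}\,\bar g_{j-a,j-b}.$$

Thus $\epsilon^jE_j$ is the part of bidegree $(j,j)$ in $|g(y+z)|^2$. Consequently

$$E_0\text{ is bounded},\qquad E_j\to0\quad(1\le j\le2d),\qquad G_1\to y^TQz.\tag{8}$$

In the sum defining $E_j$, a term with $a\ne b$ has rank at most $k^{j-|a-b|}\le k^{j-1}$. A term with $a=b$ and $\max(a,j-a)>d$ has rank at most $sk^{j-d-1}$. Hence $E_j-F_j$ is thin for $0\le j\le2d$, where

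$$F_j=\sum_{a+b=j,\ 0\le a,b\le d}G_a\bar G_b.$$

*Step 3: passing to the limit.* Apply Lemma 2 with $H_j=\bar G_j$, and replace each $F_j$ by $E_j$, one factor at a time. It follows that

$$Z^M+\sum_{i=1}^MP_i(E_0,\dots,E_{2d})Z^{M-i}$$

is thin, of bidegree $(2M,2M)$. Every monomial of $P_i$ has positive weight, so it contains some $E_j$ with $j\ge1$. By (8), the sum over $i$ tends to zero. Therefore

$$\operatorname{rank}\big[(y^TQz)^M(y^T\bar Qz)^M\big]\le C\tau k^{2M}.\tag{9}$$

*Step 4: a lower bound on the rank.* Separate invertible complex linear substitutions in $y$ and $z$ preserve rank. By triangularizing $Q^{-1}\bar Q$, we may replace the polynomial in (9) by $(y^Tz)^M(y^T\Lambda z)^M$. Here $\Lambda$ is upper triangular, with nonzero diagonal entries $\lambda_1,\dots,\lambda_k$.

For $I,I'\subset\{1,\dots,k\}$ of size $2M$, consider the coefficient of $\prod_{l\in I}y_l\prod_{l\in I'}z_l$. It vanishes unless $I=I'$ or $\sum_{l\in I}l<\sum_{l\in I'}l$. These coefficients thus form a triangular matrix, with diagonal entries

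$$(M!)^2\sum_{A\subset I,\ |A|=M}\ \prod_{l\in A}\lambda_l.$$

At least $k/(4M)$ of the $\lambda_l$ lie in one sector of angle $\pi/(2M)$. If $I$ consists of such indices, all the products lie in one sector of angle $\pi/2$, so the diagonal entry is nonzero. For $k\ge8M^2$, the rank is therefore at least

$$\binom{\lceil k/(4M)\rceil}{2M}\ge ck^{2M}.$$

By (9), either $k<8M^2$ or $1/k+s/k^{d+1}\ge c$. Each alternative implies the lemma. ∎

### C. Counting the supports of neighbors

For a neighbor $\theta'$ of $\theta$, define

$$U=\operatorname{supp}\theta\ \cup\ \{\ell:|\theta'_\ell|\ge\epsilon/s\}.$$

Put $k_\star=s$ if $r=1$, and $k_\star=C(r-1)\,s^{1/r}$ otherwise, where $C(\cdot)$ is from Lemma 3.

**Lemma 4.** *Under the hypotheses of Theorem 1, for each $\theta\in\mathcal H$ and $0\le j\le s$, the neighbors with $s_0(\theta')=j$ give rise to $O(p^{j+k_\star})$ distinct sets $U$.*

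*Proof.* For $r=1$ there are at most $(p+1)^s$ sets. Assume $r\ge2$ and put $d=r-1$.

*Step 1: isolating the longest lags.* Let

$$S=\{0\}\cup\operatorname{supp}\theta\cup\operatorname{supp}\theta',\qquad S_0=\operatorname{supp}\theta\cup\big(S\cap[0,\delta p]\big).$$

By Lemma 1,

$$\theta'_\ell=O(\epsilon)\qquad\text{for }\ell\notin\operatorname{supp}\theta.\tag{10}$$

For large $p$, every nonzero element of $S_0\setminus\operatorname{supp}\theta$ is therefore a weak short lag of $\theta'$. So there are $O(p^j)$ choices of $S_0$.

Consider the values $L=4^i\lfloor4^{-2s-1}\delta p\rfloor$ for $0\le i\le2s$. The corresponding $2s+1$ intervals $[N-4L,N-L)$ are disjoint and do not contain $0$. One of them misses $S$. Fix that $L$ and put

$$T=S\cap[N-L,\infty).$$

Note that $L\le\delta p/4$ and $p=O(L)$. For $L\le t\le2L$, formula (5) becomes

$$K_{\theta'}(t,t+h)=\sum_{m\le t}a'_ma'_{m+h}-\sum_{m+h\in T}a'_ma'_{m+h}.\tag{11}$$

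If $h\notin S_0-S_0$, the whole $h$th diagonal of $K_\theta$ vanishes. Suppose also that $0<h\le L$. The first sum in (11) then vanishes, because $m+h\le\delta p$. In the second, the gap below $T$ forces $m\in T$. Thus $L+1$ entries of $K_\theta-K_{\theta'}$ equal

$$\rho_h:=\sum_{m,\,m+h\in T}\theta'_m\theta'_{m+h}.$$

We have $\sqrt{(\log p)/p}=((\log p)/n_d)^d$ and $n=o(n_d)$. Lemma 1 therefore gives

$$\rho_h=O\big(\sqrt{(\log p)/p}\big)=o(\epsilon^{2d})\qquad(h\notin S_0-S_0).\tag{12}$$

For $h>L$ this is trivial, since $\rho_h=0$.

*Step 2: patterns.* List $S$ as $0=\ell_0<\ell_1<\cdots$. The *pattern* of $(\theta,\theta')$ records $|S|$, the indices belonging to each of $S_0$, $T$ and $U$, and all relations of the form

$$\ell_{i_1}-\ell_{i_2}=\ell_{i_3}-\ell_{i_4}.$$

The number of patterns is bounded in terms of $s$.

For a given pattern, let $W$ be the space of rational vectors $(\psi_i)$ that satisfy all these relations and vanish at the indices of $S_0$. Choose an integer basis of $W$, and let $\mathbf m_i$ list the $i$th coordinates of the basis vectors. Then:

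- $\mathbf m_i=0$ when $\ell_i\in S_0$;
- $\mathbf m_i-\mathbf m_{i'}$ depends only on $\ell_i-\ell_{i'}$, and it vanishes when $\ell_i-\ell_{i'}\in S_0-S_0$.

We claim that every pattern occurring for infinitely many $p$ satisfies

$$\dim\operatorname{span}\{\mathbf m_i:\ell_i\in U\}\le k_\star.\tag{13}$$

This implies the lemma. For large $p$, only such patterns occur. Two lag vectors with the same pattern and the same $S_0$ differ by an element of $W$. By (13), the set $U$ is then determined by its lags at no more than $k_\star$ prescribed indices. This leaves at most $p^{k_\star}$ possibilities for each pattern and each $S_0$.

To prove (13), take a sequence of pairs with a common pattern and $p\to\infty$. By (10), we may pass to a subsequence on which $\beta_i=\lim\theta'_{\ell_i}/\epsilon$ exists whenever $\ell_i\notin S_0$. Put

$$V=\operatorname{span}\{\mathbf m_i:\ \ell_i\in T\setminus S_0,\ \beta_i\ne0\}.$$

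*Step 3: $\dim V\le k_\star$.* Let $(\ell_i^\star)$ be the lag vector of the first pair in the sequence. For a fixed real $\omega$, define

$$g(y)=\sum_{i:\,\ell_i\in T}\theta'_{\ell_i}\,e^{\mathrm i\omega\ell_i^\star}e^{\mathrm i\mathbf m_i\cdot y}.$$

This function has the form in Lemma 3, with

$$b^\star_{\mathbf m}=\sum_{i:\ \ell_i\in T,\ \mathbf m_i=\mathbf m}\beta_ie^{\mathrm i\omega\ell_i^\star}\qquad(\mathbf m\ne0).$$

The $\ell_i^\star$ are distinct. We can therefore choose $\omega$ so that $b^\star_{\mathbf m}\ne0$ whenever one of the $\beta_i$ in its sum is nonzero.

Expand $|g|^2$ and group the pairs of indices by $h=\ell_i-\ell_{i'}$. Within a group, both $\ell_i^\star-\ell_{i'}^\star$ and $\mathbf m_i-\mathbf m_{i'}$ are constant. Each group contributes $\rho_{|h|}$ times a single exponential of modulus one. This exponential depends on $y$ only if $h\notin S_0-S_0$. By (12), Lemma 3 applies and gives $\dim V\le k_\star$.

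*Step 4: the remaining lags add no dimension.* Suppose that $\mathbf m_i\notin V$ for some $\ell_i\in U$. Choose a rational linear functional that vanishes on $V$ but not on $\mathbf m_i$. Applying it to all the vectors $\mathbf m_{i'}$ gives an element $\psi\in W$, which we regard as a function on $S$.

Let $\mu$ be the maximum of $|\theta'_\ell|$ over lags with $\psi(\ell)\ne0$. Let $\mu_T$ be the same maximum restricted to $T$, or zero if there are no such lags. Since $\ell_i\in U\setminus S_0$, we have $\mu\ge\epsilon/s$. The definition of $V$ gives $\mu_T=o(\epsilon)$. So $\mu$ is eventually attained at a lag $h\notin T$, and then $h<N-4L$.

Whenever $m,m+h\in S$, the relations defining $W$ give

$$\psi(m+h)-\psi(m)=\psi(h)\ne0.$$

In particular $h\notin S_0-S_0$, and the $h$th diagonal of $K_\theta$ vanishes. For $L\le t\le2L$, we bound the nonzero terms of (11):

- The term $m=0$ in the first sum has modulus $\mu$.
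- For $1\le m\le t$, we have $\psi(m)=0$, so $|a'_{m+h}|\le\mu$.
- In the second sum $m\ge1$, and either $|a'_m|\le\mu$ or $|a'_{m+h}|\le\mu_T$.

The sets $[1,t]$ and $T$ are disjoint. Hence

$$|K_{\theta'}(t,t+h)|\ge\mu-\mu\|\theta'\|_1-\mu_T\ge\eta\epsilon/s-o(\epsilon).$$

It follows that $D(\theta,\theta')\ge\sqrt L\,\eta\epsilon/(2s)$ for large $p$. Since $L/n\to\infty$, this contradicts Lemma 1 and proves (13). ∎

### C′. Completion of the proof

Let $\mathcal E$ be the event that $\theta\in\widehat{\mathcal C}$ and that every entry of $\widehat{\mathbf R}-\mathbf R$ has modulus at most $C_0\epsilon$.

Each of the $O(p^2)$ statistics involved is an average of $n'\ge n$ consecutive products $x_tx_{t+h}$. As a quadratic form in the innovations, it has operator norm at most $\eta^{-2}/n'$ and Frobenius norm at most $\eta^{-2}/\sqrt{n'}$. The Hanson–Wright inequality [16], extended to infinite forms by truncation, bounds the probability of a deviation $x\le1$ by $2e^{-cn'x^2}$. Hence $\mathbb P(\mathcal E^c)=O(p^{-2})$ for a suitable $C_0=C_0(\eta,\kappa)$.

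On $\mathcal E$, for large $p$, every $2s$-sparse vector $u$ satisfies

$$\tfrac15\|u\|_2^2\le u^T\widehat{\mathbf R}u\le2\eta^{-2}\|u\|_2^2.\tag{14}$$

Fix such a unit vector and put $y_t=\sum_\ell u_\ell x_{t-\ell}$. This sequence is predictable, so

$$\mathbb E\exp\Big(\lambda\sum_{t=1}^nw_ty_t-\frac{\kappa^2\lambda^2}2\sum_{t=1}^ny_t^2\Big)\le1.$$

Using (14) and optimizing $\lambda$, we obtain

$$\mathbb P\big(\langle\xi,u\rangle>x,\ \mathcal E\big)\le\exp\big(-n\eta^2x^2/(4\kappa^2)\big).$$

Apply this bound to the signed coordinate vectors. Apply it also, for each set $U$ in Lemma 4, to a $1/2$-net of at most $5^{2s}$ unit vectors supported on $U$. These sets are deterministic. For some $C_2=C_2(\eta,\kappa)$, with probability $1-O(p^{-2})$, the event $\mathcal E$ holds and

$$\|\xi\|_\infty\le C_2\epsilon,\qquad\|\xi_U\|_2\le C_2\epsilon\sqrt{k_\star+s_0(\theta')}$$

for all neighbors $\theta'$ simultaneously.

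On this event $\widehat\theta_{\sf c}$ is a neighbor of $\theta$. Put $u=\widehat\theta_{\sf c}-\theta$ and $j=s_0(\widehat\theta_{\sf c})$. The definition of $U$ gives $\|u_{U^c}\|_1\le\epsilon$. Comparing the objective in (1) at $\widehat\theta_{\sf c}$ and at $\theta$ yields

$$\begin{aligned}
\tfrac15\|u\|_2^2+C_1\epsilon^2\big(j-s_0(\theta)\big)&\le2\langle\xi,u\rangle\\
&\le2C_2\epsilon\sqrt{k_\star+j}\,\|u\|_2+2C_2\epsilon^2\\
&\le\tfrac1{10}\|u\|_2^2+10C_2^2\epsilon^2(k_\star+j)+2C_2\epsilon^2.
\end{aligned}$$

With $C_1=10C_2^2$, the terms in $j$ cancel and $\|u\|_2^2\le C\epsilon^2(k_\star+s_0(\theta))$. On the complementary event the loss is at most $4$, which adds $O(p^{-2})=o(\epsilon^2)$ to the risk. ∎

## Appendix B. Proofs of the Lower Bounds

### A. Proof of Theorem 2

Use the family (3) with $\alpha=c_0\epsilon$, where $c_0\le1/2$ is a small constant depending on $r$ and $\eta$. Let $\theta^\circ(z)=\beta z^{p-rkq}$.

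The hypothesis $n\ge sn_r$ is equivalent to $s^{2r}\epsilon^{4r-2}\le n/p$. Since $k^{4r-2}\le s^{(4r-2)/r}\le s^{2r}$, we obtain

$$(k\epsilon)^{4r-2}\le n/p,\qquad\text{and hence}\qquad k\alpha\le c_0.\tag{15}$$

*Separation.* Norms of polynomials below refer to their coefficients. We have $\|\phi_\nu\|_1=\|\phi_\nu\|_2^2=2k$. Young's inequality gives

$$\theta^\nu-\theta^\circ=\beta z^{p-rkq}\big(B'(0)\alpha\phi_\nu+e_\nu\big),\qquad\|e_\nu\|_1\le Cc_0^2,\quad\|e_\nu\|_2\le Cc_0\alpha\sqrt k.$$

For small $c_0$, it follows that $\|\theta^\nu\|_1\le2\beta$ and $\|\theta^\nu-\theta^\circ\|_2^2\le Ck\alpha^2$. All active lags are at least $3p/4$, so $\theta^\nu\in\mathcal H(0)$.

If $\nu$ and $\nu'$ differ in at least $k/2$ coordinates, then $\|\phi_\nu-\phi_{\nu'}\|_2^2\ge2k$. For small $c_0$, this gives

$$\|\theta^\nu-\theta^{\nu'}\|_2^2\ge ck\alpha^2.\tag{16}$$

A Hamming ball of radius $k/2$ contains at most $2^kq^{k/2}$ of the $q^k$ indices. Greedy selection therefore gives a family $\mathcal Z$ of size at least $(q/4)^{k/2}$ whose distinct members satisfy (16). Since $q\ge\lfloor n_r/(2r)\rfloor$, for $p\ge p_0(r)$ we have

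$$\log|\mathcal Z|\ge\frac{k\log p}{8r}\ge\log16.$$

*Divergence of the whole record.* By (5), the entries of a row of $K_\theta$ on or above the diagonal are a difference of two correlations of $a$ with truncations of $a$. Since $\|a\|_1\le2$, Young's inequality bounds the Euclidean norm of this part of any row of $K_{\theta^\nu}-K_{\theta^\circ}$ by $8\|\theta^\nu-\theta^\circ\|_2$. We use this bound for the $4n$ rows with $t<2n$ or $t\ge p-n$.

For $2n\le t<p-n$, we have $h<N-t\le p-n$. Formula (5) then reduces to

$$K_{\theta^\nu}(t,t+h)=\mathbf 1_{\{h=0\}}-\sum_m\theta^\nu_m\theta^\nu_{m+h},$$

and likewise for $\theta^\circ$. By Parseval's identity, (4) and (15), the squared norm of the difference in such a row, over $h\ge0$, is at most

$$\frac1{2\pi}\int_0^{2\pi}|\alpha\phi_\nu(e^{\mathrm i\omega})|^{4r}\,d\omega\le(2k\alpha)^{4r-2}\cdot2k\alpha^2\le\frac{2nk\alpha^2}p.$$

There are at most $p$ such rows. By symmetry, $D(\theta^\nu,\theta^\circ)^2\le Cnk\alpha^2$. For small $c_0$, (6) now gives

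$$\mathrm{KL}(P_{\theta^\nu}\|P_{\theta^\circ})\le Cc_0^2k\log p\le\tfrac14\log|\mathcal Z|.$$

This also bounds the mutual information between the record and a uniformly chosen $\nu\in\mathcal Z$. By Fano's inequality, every decoder of $\nu$ errs with probability at least $1/2$. Together with (16), this yields $\mathcal R^2(0)\ge ck\alpha^2\ge c's^{1/r}(\log p)/n$. ∎

### B. Proof of Proposition 1

Let $S$ consist of the last $s$ lags. Set $\theta_\ell=(1-\eta)/s$ on $S$ and zero elsewhere. We first show that the following hold with probability tending to one:

1. Every entry of $\widehat{\mathbf R}-\mathbf R$ is $O(\epsilon)$.
2. $\|\xi_S\|_2=o(\epsilon)$.
3. Some set $S'$ of $s$ lags has $|\xi_\ell|\ge\epsilon/8$ for all $\ell\in S'$.

The first statement was proved in Appendix A. The second follows from $\mathbb E\xi_\ell^2\le1/(\eta^2n)$ and Markov's inequality.

For the third, consider $\xi_{jn}=n^{-1}\sum_{t=1}^nw_tx_{t-jn}$ for $1\le j\le p/n$. The samples in these sums have distinct nonpositive indices, so they are independent of $\mathbf w_1^n$. Condition on $\mathbf w_1^n$ with $\|\mathbf w_1^n\|_2^2\ge n/2$, an event of probability tending to one. The vector $(\xi_{jn})_j$ is then Gaussian with covariance at least $I/(8n)$. In law, it is an i.i.d. $\mathcal N(0,1/(8n))$ vector plus an independent shift.

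Given the shift, each coordinate independently exceeds $\epsilon/8$ in modulus with probability at least

$$\mathbb P\big(|\mathcal N(0,1)|\ge\sqrt{(\log p)/8}\big)\ge p^{-1/8}.$$

There are at least $p^{1/3}$ coordinates, which proves the third statement.

Now let $u=\widehat\theta_{\ell_1}-\theta$ for any solution of (2). We may assume $\|u\|_2\le\epsilon\sqrt s$, since otherwise the claim holds. Then $\widehat\theta_{\ell_1}$ is positive on $S$ for large $p$. Also $\|\widehat\theta_{\ell_1}\|_1\le\|\theta\|_1$, so $\|u\|_1\le2\|u_S\|_1=O(\epsilon)$. Hence $\|(\widehat{\mathbf R}-\mathbf R)u\|_\infty=O(\epsilon^2)$.

The optimality conditions for (2) give a number $\lambda\ge0$ such that $\xi-\widehat{\mathbf R}u$ equals $\lambda$ on $S$ and has modulus at most $\lambda$ everywhere. Its Euclidean norm on $S'$ is therefore at most its norm on $S$. It follows that

$$\frac{\epsilon\sqrt s}8\le\|\xi_{S'}\|_2\le\|\xi_S\|_2+2\|\mathbf Ru\|_2+O(\epsilon^2)\le2\eta^{-2}\|u\|_2+o(\epsilon).$$

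Thus $\|u\|_2\ge\eta^2\epsilon\sqrt s/20$ for large $p$. ∎
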